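# On Finding Hubs with Fewer Distance Computations

Claude

*Autonomous unpublished manuscript*

## Abstract

The hubs of a data set are the points that occur most often in its $k$-nearest neighbor (kNN) lists. For $n$ points with largest frequency $f_0$, Dong et al. (2025) find a point of frequency at least $(1-\epsilon)f_0$ by sampling kNN lists, using $O(n^2\log n/(f_0\epsilon^2))$ distance computations. We give *ProbeHub*, which does so with probability $1-\delta$ using an expected

$$O\left(\frac{n}{f_0}\left(n+\frac{W}{\epsilon^2}\right)\log\frac{k}{\delta}\right)$$

distance computations, for every $k$ and every distance measure. Here $W\in[f_0,n]$ is a weighted count of the points that rank a leading hub highly. Neither $f_0$ nor $W$ is given to the algorithm. For constant $k$ and $\delta$ this removes the factor $\log n$ on every input, and for small $W$ it saves up to a further factor $1/\epsilon^2$. We prove a matching lower bound for algorithms that see only distances. It holds when $\epsilon$, $\delta$ and $f_0/W$ are below a small constant and $f_0$ is at least a large constant times $k+\epsilon^{-2}\log(n/\delta)$.

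## Introduction

In high dimensions, the kNN relation is far from symmetric. A handful of points, the *hubs*, are neighbors of many others (Radovanović, Nanopoulos, and Ivanović 2010). Hubs distort classification and retrieval, and many methods aim to limit their influence (Schnitzer et al. 2012; Feldbauer and Flexer 2019). Locating them by building all kNN lists takes $\Theta(n^2)$ distance computations.

Dong et al. (2025) avoid this cost by sampling. Let $f_0$ be the largest number of lists containing one point, and call a point an *$\epsilon$-hub* if it is in at least $(1-\epsilon)f_0$ lists. Their Theorem 2, stated for $k=1$, samples $\Theta(n\log n/(f_0\epsilon^2))$ lists. With probability $1-1/n$, it yields a set of $\epsilon$-hubs that includes the true hub. Each list costs about $n$ distance computations.

Most of these lists need not be completed. Once candidates are known, a sampled point matters only if a candidate is among its neighbors, and a short random scan often shows that none is. Our algorithm, *ProbeHub*, combines such partial scans with an elimination rule that accounts for the cost of testing each candidate. We obtain the following results, with $W\le n$ as defined in Equation (1).

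- **Upper bound.** An $\epsilon$-hub can be found with probability $1-\delta$ at expected cost $O(\frac{n}{f_0}(n+W/\epsilon^2)\log\frac k\delta)$. The full set guarantee of Dong et al. costs $O(\frac{n}{f_0}(n+W/\epsilon^2)\log n)$ in expectation. The exact hub costs $O(\frac{n^2}{f_0}\log\frac k\delta+nW)$ in expectation, with no assumption on frequency gaps (Theorem 1).
- **Lower bound.** The first two bounds are optimal up to constant factors when the data are accessed only through distances. This holds when $\epsilon$, $\delta$ and $f_0/W$ are below a small constant and $f_0$ is at least a large constant times $k+\epsilon^{-2}\log(n/\delta)$ (Theorem 2).

The saving can be polynomial. If $f_0=\sqrt n$ and $W=O(f_0\log n)$, ProbeHub finds the exact hub with probability $1-1/n$ at expected cost $O(n^{3/2}\log n)$. The earlier bound already exceeds $n^2$ at $\epsilon=n^{-1/4}$. On the other hand, at $W=\Theta(n)$ and $\delta=1/n$, Theorem 2 shows that the earlier bound is optimal in the range above.

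## Related Works

The closest work is SamHub (Dong et al. 2025), which has the best guarantee we know for hub detection under an arbitrary distance measure. We reuse its filtering step and, on a random subset of the candidates, its verifying step. Other approaches use approximate indexes (Feldbauer et al. 2018) or reverse top-$k$ queries on vector data (Vlachou et al. 2010). Czumaj and Sohler (2020) count distance computations for a different task, estimating the total length of a metric kNN graph.

A hub is a winner under $k$-approval voting and, for $k=1$, the mode of a distribution. Bhattacharyya and Dey (2015) predict a $k$-approval winner with margin $\gamma n$ from $O(\gamma^{-2}\log(k/\delta))$ votes. For our relative error this gives $O(n^2f_0^{-2}\epsilon^{-2}\log(k/\delta))$ lists. Shah et al. (2020) bound the number of samples needed to identify a mode. Neither work treats a vote or sample as a list whose distances are paid for one at a time.

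Several of our tools are borrowed. Stopping a random scan after $k$ closer points is the pruning rule of Bay and Schwabacher (2003). Bounding a rank by sampled pivots goes back to Floyd and Rivest (1975). Our last step is a weighted form of median elimination (Even-Dar, Mannor, and Mansour 2006). Bandits with unequal costs are studied by Kanarios, Zhang, and Ying (2024) and Li and Cheung (2026). We interleave runs in the spirit of Luby, Sinclair, and Zuckerman (1993). The lower bound uses codes of large dual distance, as in Ben-Sasson, Harsha, and Raskhodnikova (2005), and a perturbed simplex, as in Bilu and Linial (2005).

## Finding Hubs with ProbeHub

Let $\mathcal X$ have $n>k$ points, and let $d$ be any real-valued distance measure. The *cost* of an algorithm is its number of evaluations of $d$. Each point $y$ ranks the other points by $d(y,\cdot)$, breaking ties by index. Write $r_y(x)$ for the rank of $x$, with $r_y(y)=\infty$, and $kNN(y,\mathcal A)$ for the first $k$ points of $\mathcal A\setminus\{y\}$. The *frequency* $f_x$ is the number of $y$ with $r_y(x)\le k$, and $f_0=\max_x f_x\ge k$.

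The *contenders* are the points of $\mathcal H=\{x:f_x\ge f_0/2\}$. Define

$$u_y(x)=\min\left\{1,\frac{k}{r_y(x)}\right\},\qquad W(\mathcal A)=\sum_{y\in\mathcal X}\max_{x\in\mathcal A}u_y(x),\qquad W=W(\mathcal H).\tag{1}$$

A maximum over the empty set is $0$. A list that meets $\mathcal A$ contributes $1$ to $W(\mathcal A)$ and holds at most $k$ of its points, so

$$\sum_{x\in\mathcal A}f_x\le kW(\mathcal A).\tag{2}$$

In particular $|\mathcal H|\le 2W$. Clearly $f_0\le W\le n$.

**Shortlists.** The algorithm picks candidates $\mathcal C$ and pivots $\mathcal P\subseteq\mathcal C$. The *shortlist* $V_y$ consists of the points of $\mathcal C\setminus\{y\}$ that are preceded by fewer than $k$ pivots in the ranking of $y$. It contains $\mathcal C\cap kNN(y,\mathcal X)$. Once $kNN(y,\mathcal P)$ is known, the value $d(y,x)$ decides whether a candidate $x$ is in $V_y$. Put $a_y(x)=u_y(x)$ for $x\in V_y$, and $a_y(x)=0$ otherwise.

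**Probes.** A *probe* of $\mathcal A\subseteq\mathcal C$ at $y$ returns $\mathcal A\cap kNN(y,\mathcal X)$. It first computes the distances from $y$ to $\mathcal A$, and returns $\emptyset$ if $\mathcal A\cap V_y=\emptyset$. Otherwise, let $x^*\in V_y$ be the first point of $\mathcal A$ in the ranking of $y$. The probe scans $\mathcal X\setminus\{y\}$ in random order and returns $\emptyset$ as soon as it has seen $k$ points that precede $x^*$. If this never happens, the scan has determined the whole list.

All samples below are fresh, uniform and drawn with replacement. The routine $\mathrm{Estimate}(\mathcal A,t)$ probes $\mathcal A$ at $t$ sampled points. It sets $\tilde f_x$ to $n/t$ times the number of probes that return $x$.

Algorithm 1 takes a guess $\tau\le n$ for $f_0$ and a confidence parameter $0<\beta\le(32k)^{-4}$. Its basic sample size is

$$s=\lceil 1000\,n\ln(1/\beta)/\tau\rceil,$$

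and it is called only when $s<n$. We extend weights to sets by summation, and read $1/0$ as $\infty$.

**Algorithm 1: Select**

**Require:** Guess $\tau$, accuracy $\epsilon\in[0,1/2]$, parameter $\beta$

▷ **Filtering step:**

1. Compute the kNN lists of $s$ sampled points, and let $\mathcal C$ be their union.
2. Put each point of $\mathcal C$ in $\mathcal P$ independently with probability $1/k$. Compute $kNN(y,\mathcal P)$ for all $y\in\mathcal X$.

▷ **Pruning step:**

3. Set $D=\min\{\epsilon^{-2},n/s\}$, $I=\lceil\log_2D\rceil$ and $\mathcal A=\mathcal C$.
4. For $i=0,\dots,I$, run $\mathrm{Estimate}(\mathcal A,2^is)$ and delete each $x$ with $\tilde f_x\le5\tau/6$.
5. Let $\mathcal A_0$ be the surviving set. If it is empty, return any point.
6. If $D=n/s$, probe $\mathcal A_0$ at every $y\in\mathcal X$ and return its most frequent point.

▷ **Eliminating step:**

7. Compute all distances from a sample $\mathcal S$ of $s$ points. For $x\in\mathcal A_0$, set $\hat w(x)=\frac ns\big(1+\sum_{y\in\mathcal S}a_y(x)\big)$.
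8. For $j=1,2,\dots$, while $\mathcal A_{j-1}\ne\emptyset$, set $t_j=8^j2^Is$ and do the following.
   - Run $\mathrm{Estimate}(\mathcal A_{j-1},t_j)$ and sort $\mathcal A_{j-1}$ by decreasing estimate.
   - Let the *finalist* $z_j$ be the first point at which the cumulative weight exceeds $\beta\hat w(\mathcal A_{j-1})$. Let $\mathcal A_j$ be the set of points before $z_j$.
   - Give $z_j$ a *score* by running $\mathrm{Estimate}(\{z_j\},t_j)$.
9. Return the finalist of largest score.

**Ensure:** A point of $\mathcal X$

The loop in Line 8 ends because $z_j\notin\mathcal A_j$.

**Searching for $f_0$.** A *run* with parameter $\beta$ tries $\tau=n,\ 0.95n,\ 0.95^2n,\dots$ in turn. If $s\ge n$, it computes all distances and answers exactly. Otherwise, it obtains a point $z$ from Select with accuracy $1/25$ and estimates $f_z$ from $s$ complete sampled lists. It *accepts* $\tau$ if the estimate is at least $1.1\tau$. It then makes a final call to Select with this $\tau$ and accuracy $\epsilon$, and returns the result.

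ProbeHub sets $\beta=(\delta/(16k))^4$ and interleaves independent runs with parameters $\beta,\beta^2,\beta^3,\dots$. Run $i$ receives the distance computations whose index is $2^{i-1}$ modulo $2^i$. The first answer produced is returned.

## Theoretical Analysis of ProbeHub

We bound the cost of a probe, analyze Select, and then turn to the search. Given $\mathcal C$ and $\mathcal P$, define

$$c(\mathcal A)=|\mathcal A|+\sum_{y}\max_{x\in\mathcal A}a_y(x).$$

**Lemma 1.** *A probe of $\mathcal A$ at a uniform point has expected cost at most $c(\mathcal A)$.*

*Proof.* Suppose the probe at $y$ starts a scan, and let $r=r_y(x^*)$. If $r\le k$, the scan costs $n-1$. Otherwise, it stops at the $k$-th of $r-1$ marked points in a random order of $n-1$ points, whose expected position is $kn/r$. In both cases its expected cost is at most $n\,a_y(x^*)$. Averaging over $y$ gives the claim. □

Consider an estimate from $\lambda s$ sampled points, and let $F\ge\max\{f_x,\tau/2\}$ and $0<\eta\le1$. By Bernstein's inequality, each of the events $\tilde f_x\ge f_x+\eta F$ and $\tilde f_x\le f_x-\eta F$ has probability at most

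$$\exp\left(-\frac{\eta^2\lambda sF}{3n}\right)\le\beta^{160\lambda\eta^2}.\tag{3}$$

**Lemma 2.** *Suppose $\tau\le f_0$. Any fixed point of frequency $f_0$ is in $\mathcal A_0$ with probability at least $1-3\beta$, and Select returns an $\epsilon$-hub with probability at least $1-5\beta$.*

*Proof.* A point of frequency $f_0$ is missing from $\mathcal C$ with probability $(1-f_0/n)^s\le\beta$. By (3) with $F=f_0$ and $\eta=1/6$, pruning round $i$ deletes it with probability at most $\beta^{2^i}$. These bounds sum to at most $3\beta$. If the point survives, Line 6 is exact.

Suppose instead that Line 7 is reached, so that $2^I\ge\epsilon^{-2}$. Put $\eta_j=\epsilon2^{-j}/4$. For $t_j$ samples and $\eta=\eta_j$, the bound (3) is at most $\beta^{j+1}$.

Condition on the history before round $j$, and suppose that $F=\max_{x\in\mathcal A_{j-1}}f_x\ge\tau/2$. Call $x$ *bad* if $f_x<(1-2\eta_j)F$, and *high* if $\tilde f_x>(1-\eta_j)F$. A fixed maximizer is high except with probability $\beta^{j+1}$. Each bad point is high with probability at most $\beta^{j+1}$. By Markov's inequality, the points that are both bad and high weigh at most $\beta\hat w(\mathcal A_{j-1})$, except with probability $\beta^j$.

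Exclude these failures. The prefix $\mathcal A_j\cup\{z_j\}$ either contains the maximizer or consists of high points. It weighs more than $\beta\hat w(\mathcal A_{j-1})$, so in both cases it contains a point that is not bad.

By induction, $\mathcal A_j\cup\{z_1,\dots,z_j\}$ contains a point of frequency at least

$$\Big(1-2\sum_{i\le j}\eta_i\Big)f_0\ge(1-\epsilon/2)f_0.$$

Indeed, if the point from the previous round is a finalist, there is nothing to prove. Otherwise $F\ge\tau/2$ and the argument above applies. At termination, some finalist therefore has frequency at least $(1-\epsilon/2)f_0$.

By (3) with $F=f_0$, the score of $z_j$ has error at most $\epsilon f_0/8$, except with probability $2\beta^{j+1}$. The output thus has frequency at least $(1-3\epsilon/4)f_0$. The total failure probability is at most $3\beta+\sum_{j\ge1}(\beta^j+3\beta^{j+1})\le5\beta$. □

**Lemma 3.** *Let $\mathcal H_\tau=\{x:f_x\ge2\tau/3\}$ and $M=|\mathcal H_\tau|+W(\mathcal H_\tau)$. For every guess $\tau$, Select has expected cost $O(s(n+DM))$.*

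*Proof.* Since $|\mathcal C|\le ks$, we have $\mathbf E|\mathcal P|\le s$. Lines 1, 2 and 7 thus have expected cost $O(sn)$.

Put $w(x)=\sum_ya_y(x)$ and $b(x)=n/s+w(x)$. As $s<n$, every $\mathcal A\subseteq\mathcal C$ satisfies

$$c(\mathcal A)\le M+b(\mathcal A\setminus\mathcal H_\tau).\tag{4}$$

The shortlist $V_y$ ends no later than the $k$-th pivot in the ranking of $y$. Hence $\mathbf E[|V_y|\mid\mathcal C]\le k^2$. Using (2) and $n/s\le\tau$, we get

$$\mathbf E\,b(\mathcal C)\le2k^2n,\qquad \mathbf E\,b(\mathcal C\cap\mathcal H_\tau)\le\tau|\mathcal H_\tau|+k^2W(\mathcal H_\tau)\le3k^2M.\tag{5}$$

*Pruning.* Round $0$ costs at most $2sn$. Given $\mathcal C$ and $\mathcal P$, a point outside $\mathcal H_\tau$ survives round $i$ with probability at most $\beta^{2^i}$, by (3) with $F=\tau$ and $\eta=1/6$. After round $i$, therefore,

$$\mathbf E\,b(\mathcal A\setminus\mathcal H_\tau)\le2k^2n\beta^{2^i}\le4^{-(i+1)}n.$$

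By Lemma 1 and (4), round $i\ge1$ has expected cost at most $2^is(M+4^{-i}n)$. These costs sum to $O(s(n+DM))$. At the end of pruning,

$$\mathbf E\,c(\mathcal A_0)\le M+n/D,\qquad \mathbf E\,b(\mathcal A_0)\le3k^2M+n/D.\tag{6}$$

If Line 6 is executed, then $n=sD$, and its expected cost is at most $sD(M+n/D)$.

*Eliminating.* Condition on $\mathcal C$, $\mathcal P$ and $\mathcal A_0$. Then $\mathbf E\,\hat w(x)=b(x)$. Let $Y_0,\dots,Y_s\in[0,1]$ be independent copies of $a_y(x)$ for a uniform $y$. By symmetry, with $0/0=0$,

$$\mathbf E\,\frac{w(x)}{\hat w(x)}=s\,\mathbf E\,\frac{Y_0}{1+Y_1+\dots+Y_s}\le s\,\mathbf E\,\frac{Y_0}{Y_0+\dots+Y_s}\le1.$$

Let $\Phi=\sum_{x\in\mathcal A_0}\big(\hat w(x)+w(x)^2/\hat w(x)\big)$. Removing the conditioning, we have $\mathbf E\,\Phi\le2\,\mathbf E\,b(\mathcal A_0)$.

By construction, $\hat w(\mathcal A_j)\le\beta^j\Phi$. The Cauchy–Schwarz inequality gives $w(\mathcal A_j)\le\sqrt{\hat w(\mathcal A_j)\Phi}$. Since $\hat w\ge1$,

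$$c(\mathcal A_j)\le\hat w(\mathcal A_j)+w(\mathcal A_j)\le2\beta^{j/2}\Phi.$$

Round $j$ has conditional expected cost at most $2t_jc(\mathcal A_{j-1})$, and $t_j\le2\cdot8^jDs$. The expected total is therefore

$$O(Ds)\Big(\mathbf E\,c(\mathcal A_0)+\mathbf E\,\Phi\sum_{j\ge2}8^j\beta^{(j-1)/2}\Big).$$

As $\sqrt\beta\le1/(1024k^2)$, the sum is $O(1/k^2)$. Now (6) gives the claim. □

**Theorem 1.** *Let $0\le\epsilon\le1/2$, $0<\delta\le1/2$ and $\Lambda=\ln(k/\delta)$. For every data set and distance measure, ProbeHub returns an $\epsilon$-hub with probability at least $1-\delta$. Its expected cost is $O(T)$, where*

$$T=\frac{n^2\Lambda}{f_0}+nW\min\left\{1,\frac{\Lambda}{f_0\epsilon^2}\right\}.$$

*A variant has the same cost bound with $\Lambda=\ln(n/\delta)$. With probability at least $1-\delta$, it returns a set of $\epsilon$-hubs containing every point of frequency $f_0$. Neither algorithm needs to know $f_0$ or $W$.*

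*Proof.* Consider first the run with parameter $\beta$.

*Large guesses.* Let $\theta=f_0/\tau\le1$ and $m=s\tau/n\ge1000\ln(1/\beta)$. Acceptance requires a binomial variable of mean at most $\theta m$ to reach $1.1m$. By the Chernoff bound and $\theta-1\ge\ln\theta$, this has probability at most

$$e^{-m(\theta-1.1+1.1\ln(1.1/\theta))}\le e^{-m(0.004+0.1\ln(1/\theta))}\le\beta^4\theta^{100}.$$

The sum over all guesses $\tau\ge f_0$ is at most $\beta$.

*A good guess.* The first guess with $\tau\le0.8f_0$ satisfies $\tau>0.76f_0$. If it is tested, Lemma 2 gives $f_z\ge0.96f_0\ge1.2\tau$, except with probability $5\beta$. By (3) with $F=f_z$ and $\eta=1/12$, the guess is then accepted, except with probability $\beta$.

With probability at least $1-7\beta$, the run thus tries only guesses above $0.76f_0$, and either answers exactly or accepts some $\tau\le f_0$. Call this event $G$. By Lemma 2, the run errs with probability at most $12\beta$.

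*Cost of a run.* We always have $M\le2n$, and $D\le625$ at accuracy $1/25$. Each guess therefore has expected cost $O(sn)=O(n^2\Lambda/\tau)$, and this also covers the exact computation when $s\ge n$. The guesses above $0.76f_0$ cost $O(n^2\Lambda/f_0)$ in total.

On $G$, the final call has $\mathcal H_\tau\subseteq\mathcal H$, so $M\le3W$. Since $sD=\min\{s/\epsilon^2,n\}$, Lemma 3 bounds its expected cost by $O(T)$. Hence $\mathbf E[\text{cost}\cdot\mathbf 1_G]=O(T)$. By Markov's inequality, the run halts within cost $O(T)$ with probability at least $7/8$.

*Interleaving.* The same argument shows that run $i$ errs with probability at most $12\beta^i$, and halts within $O(iT)$ of its own distance computations with probability at least $7/8$. The total error probability is at most $24\beta\le\delta$. By independence, the expected total cost is at most

$$\sum_{i\ge1}8^{-(i-1)}\,2^i\,O(iT)=O(T).$$

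*The set variant.* Use $\beta=(\delta/(16n))^4$. Whenever the final answer is computed exactly, return all maximizers. Otherwise, replace Lines 7–9 of the final call by $\mathrm{Estimate}(\mathcal A_0,t_1)$ and return

$$\Big\{x\in\mathcal A_0:\ \tilde f_x\ge(1-\epsilon/2)\max_{x'\in\mathcal A_0}\tilde f_{x'}\Big\}.$$

Lemma 3 still bounds the cost. By Lemma 2, (3) and a union bound, all points of frequency $f_0$ survive and all estimates have error at most $\epsilon f_0/8$, except with probability $5n\beta$. Every point of frequency $f_0$ is then returned, because $1-\epsilon/8\ge(1-\epsilon/2)(1+\epsilon/8)$. Every returned point has frequency at least

$$\big((1-\epsilon/2)(1-\epsilon/8)-\epsilon/8\big)f_0\ge(1-\epsilon)f_0.$$

The error probability over all runs is at most $24n\beta\le\delta$. □

**Remark.** Theorem 1 of Dong et al. identifies the hub at cost $O(n\log n/\Delta^2)$. Here $\Delta=\sqrt{p_1}-\sqrt{p_2}$, where $p_1>p_2$ are the two largest frequencies divided by $n$. For $\epsilon=\Delta/(2\sqrt{p_1})$, the hub is the only $\epsilon$-hub. ProbeHub with this $\epsilon$ finds it at expected cost $O((n/p_1+W/\Delta^2)\log(k/\delta))$.

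**Remark.** Suppose that, for every $r\ge k$, each contender is among the first $r$ neighbors of $O(f_0r/k)$ points. Each dyadic range of ranks then contributes $O(f_0)$ per contender to (1). Hence $W=O(|\mathcal H|f_0\log n)$.

## A Matching Lower Bound

We will hide one unusually frequent candidate in one of many blocks, so that a single distance reveals very little about its block. Two lemmas prepare the construction. Let $Q=2^{17}$ and $\alpha=e^{-8}/\sqrt8$. Write $\mathrm{kl}(p,q)$ for the divergence between Bernoulli distributions, and recall that $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$.

**Lemma 4.** *For $k\ge2^{68}$ and $L=16\lfloor(\log_2k)/68\rfloor$, there are a linear code $\Gamma\subseteq\mathbb F_Q^L$ with $|\Gamma|\le\sqrt k$ and a word $\omega\in\mathbb F_Q^L$ such that:*

- *any $L/16$ coordinates of a uniform codeword are independent and uniform;*
- *$\omega$ agrees with each codeword in at most $L/4$ coordinates.*

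*Proof.* Take a uniform $(L/8)\times L$ generator matrix, so that $|\Gamma|\le Q^{L/8}\le\sqrt k$. Some $L/16$ columns are linearly dependent with probability at most $2^LQ^{L/16-L/8}<1$. Fix a matrix for which this does not happen. A uniform $\omega$ agrees with some codeword in at least $L/4$ coordinates with probability at most $2^LQ^{L/8-L/4}<1$. □

For $k<2^{68}$, take $L=1$, $\Gamma=\{0\}$ and $\omega=1$, which have the second property. In both cases there is an integer $1\le h\le\sqrt k$ such that, for every coordinate $v$ and symbol $\sigma$, either $0$ or $h$ codewords $\xi$ have $\xi_v=\sigma$.

For an integer $N\ge10k$, and $\gamma\ge0$ with $\mu(\gamma)\le1$, define

$$\mu(\gamma)=\frac{k+\gamma\sqrt k}{N},\qquad \pi(\gamma)=\frac1h\sum_{j=1}^h\mathbf{Pr}\big[\mathrm{Bin}(N,\mu(\gamma))\le k-j\big].$$

**Lemma 5.** *We have $-\pi'(\gamma)\ge\alpha$ on $[0,1]$, and $\pi(\gamma)\le2/\gamma$ for $\gamma\ge1$. In particular, $\pi(0)\ge\alpha$ and $\pi(1/2)\ge\alpha/2$.*

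*Proof.* Let $\gamma\le1$, $\mu=\mu(\gamma)$ and $m=N-1$. Differentiation gives

$$-\pi'(\gamma)=\frac{\sqrt k}{h}\sum_{j=1}^h\mathbf{Pr}[\mathrm{Bin}(m,\mu)=k-j].$$

For $0<l<m$, we have $\binom ml\ge e^{mH(l/m)}/\sqrt{8l}$, where $H$ is the binary entropy in nats (MacWilliams and Sloane 1977, Chapter 10, Lemma 7). For $0\le l<k$, it follows that

$$\mathbf{Pr}[\mathrm{Bin}(m,\mu)=l]\ge e^{-m\,\mathrm{kl}(l/m,\mu)}/\sqrt{8k},$$

the case $l=0$ being immediate. For $l=k-j$, we have $|l-m\mu|\le2\sqrt k$ and $m\mu(1-\mu)\ge k/2$. Thus $m\,\mathrm{kl}(l/m,\mu)\le8$, which proves the first claim.

For $\gamma\ge1$, Chebyshev's inequality gives $\pi(\gamma)\le(k+\gamma\sqrt k)/(\gamma^2k)\le2/\gamma$. □

**Theorem 2.** *There is an absolute constant $K$ with the following property. Let $0<\epsilon,\delta\le1/K$, and let integers $f$ and $U$ satisfy*

$$f\ge K\big(k+\epsilon^{-2}\ln(n/\delta)\big),\qquad Kf\le U\le n.$$

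*Suppose an algorithm accesses the data only through distances, and returns an $\epsilon$-hub with probability at least $1-\delta$ on every set of $n$ points in Euclidean space $\mathbb R^n$. Then its expected cost is*

$$\Omega\left(\frac nf\left(n+\frac U{\epsilon^2}\right)\ln\frac k\delta\right)$$

*on some such set with $f/K\le f_0\le2f$ and $W\le U$.*

*Proof.* We take $K$ large throughout. We use two families of inputs, one for each term:

- Family I has $\gamma=6\epsilon/\alpha\le1/2$ and $B=\lfloor U/(8Qf)\rfloor$.
- Family II has $\gamma=18/\alpha$ and $B=\lfloor n/(8Qf)\rfloor$.

**The points.** Let $f'=L\lceil f/L\rceil\in[f,2f]$. There are $B\ge30$ *blocks*. A block has one group of $f'/L$ *voters* for each pair $(v,\sigma)\in\{1,\dots,L\}\times\mathbb F_Q$, and one *candidate* for each $\xi\in\Gamma$. Candidate $\xi$ is *adjacent* to the $f'$ voters in the groups $(v,\xi_v)$ of its block. A block has at most $3Qf$ points.

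Family II has one extra candidate $x^\star$, adjacent to $\lceil0.8\pi(0)f'\rceil$ extra voters of its own. In both families, the remaining $N\ge n/2$ points are *background* points, arranged on a cycle. Each voter is labeled with a different position on the cycle.

Each block has a hidden word $g\in\mathbb F_Q^L$. A voter $y$ in group $(v,\sigma)$ has rate $\mu_y=\mu(0)$ if $g_v=\sigma$, and $\mu_y=\mu(\gamma)\le1/2$ otherwise. Extra voters have rate $0$. Under $\mathbf{Pr}_0$, the hidden words are independent and uniform in $\omega+\Gamma$. Under $\mathbf{Pr}_b$, the word of block $b$ is instead uniform in $\Gamma$.

**The distances.** Each voter orders its adjacent candidates uniformly at random. Writing $\rho$ for distance along the cycle, define a symmetric table $d$ as follows.

| Pair | Value of $d$ |
|---|---|
| Two background points | $\rho/n$ |
| Voter $y$ and a background point | $1+\rho/n$ (*near*) with probability $\mu_y$, otherwise $3+\rho/n$ |
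| A voter and its $j$-th adjacent candidate | $2+j/n$ |
| A candidate and a background point | $3$ |
| Any other pair of distinct points | $4$ |

Given the hidden words, all these choices are independent. With zero diagonal in $d$, the matrix $\mathrm{Id}-d/(4n)$ is diagonally dominant. It is therefore the Gram matrix of $n$ unit vectors in $\mathbb R^n$. Their distances are $\sqrt{2+d/(2n)}$, a fixed increasing function of $d$, so we may work with $d$ itself.

**The frequencies.** A background point lists only background points, all with $\rho\le k$. A candidate lists only adjacent voters. A voter lists its near points, then its adjacent candidates, and then, if there is room, other background points with $\rho<k$.

A voter thus has frequency at most $h$. A background point has frequency at most $4k$ plus its number of near voters, whose mean is at most $(1+\gamma)k$. Given the hidden words, the frequency of a block candidate $\xi$ is a sum of $f'$ independent indicators. Its mean is

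$$f'\big(\lambda\pi(0)+(1-\lambda)\pi(\gamma)\big),$$

where $\lambda$ is the fraction of coordinates in which $\xi$ agrees with $g$. If $g\in\omega+\Gamma$, then $\lambda\le1/4$ for every $\xi$. If $g\in\Gamma$, the *planted* candidate $\xi=g$ has $\lambda=1$.

Call an outcome *typical* if every block candidate is within $\epsilon f'$ of this mean and every non-candidate has frequency at most $\alpha f/10$. By the Hoeffding and Chernoff bounds, each point violates its condition with probability at most $\delta/n$. An outcome is therefore typical with probability at least $1-\delta$. We claim:

- **(A)** Under $\mathbf{Pr}_0$, a typical outcome has $f/K\le f_0\le2f$ and $W\le U$.
- **(B)** Under $\mathbf{Pr}_b$, all $\epsilon$-hubs of a typical outcome lie in block $b$.

A candidate has rank at least $N$ from every point that is not adjacent to it. If all contenders are candidates, then $W$ is at most $2k$ plus the number of voters adjacent to a contender.

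In Family I, Lemma 5 gives every candidate a frequency between $(\alpha/2-\epsilon)f'\ge\alpha f/4$ and $f'$. All contenders are thus candidates, and $W\le3U/8+2k\le U$. Under $\mathbf{Pr}_b$, the mean of the planted candidate exceeds that of every candidate outside block $b$ by at least $\frac34\alpha\gamma f'=4.5\epsilon f'$. The frequencies then differ by at least $2.5\epsilon f'>\epsilon f_0$. This proves (A) and (B).

In Family II, Lemma 5 gives $\pi(\gamma)\le\pi(0)/9$. A candidate in a block with $g\in\omega+\Gamma$ has mean at most $\pi(0)f'/3$. Taking $\epsilon\le\alpha/100$, its frequency is at most $0.35\pi(0)f'$. The frequency of $x^\star$ lies between $0.8\pi(0)f'$ and $0.81\pi(0)f'$. Under $\mathbf{Pr}_0$, it is the only contender, so $W\le2f+2k\le U$. Under $\mathbf{Pr}_b$, the planted candidate has frequency at least $0.99\pi(0)f'$. Again (A) and (B) follow.

**Reduction to one block.** Fix a family. Let $T^*$ be the largest expected cost on a typical outcome of $\mathbf{Pr}_0$. Let $Z_b$ count the distinct voter–background pairs evaluated with the voter in block $b$. By Markov's inequality, some block $b$ satisfies both

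$$\mathbf E_0[Z_b\mathbf 1_{\text{typical}}]\le3T^*/B\quad\text{and}\quad\mathbf{Pr}_0[\text{output in block }b]\le3/B.$$

Put $t=30T^*/B$. Let $\mathcal E$ be the event that $Z_b\le t$ and the output is outside block $b$. The choice of $b$, together with (B), gives

$$\mathbf{Pr}_0[\mathcal E]\ge1-\delta-\tfrac1{10}-\tfrac1{10}\ge\tfrac34,\qquad\mathbf{Pr}_b[\mathcal E]\le2\delta.\tag{7}$$

Reveal all entries of $d$ except the voter–background pairs of block $b$. The revealed entries are independent of the hidden ones, and have the same law under both distributions. Each new hidden entry is one toss of a coin belonging to the voter's group. The event $\mathcal E$ is thus decided by at most $t$ adaptive tosses of $QL$ coins. Their biases are $\mu(0)$ or $\mu(\gamma)$, whose divergence in either order is at most $\kappa=2\gamma^2/N$.

**The dependence on $\delta$.** For any two fixed hidden words, the chain rule bounds the divergence between the two transcripts by $t\kappa$. By convexity, the same holds for the mixtures. Data processing and (7) give

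$$t\kappa\ge\mathrm{kl}\big(\mathbf{Pr}_0[\mathcal E],\mathbf{Pr}_b[\mathcal E]\big)\ge\tfrac34\ln\tfrac1{2\delta}-\ln2=\Omega\big(\ln\tfrac1\delta\big).\tag{8}$$

**The dependence on $k$.** Let $k\ge2^{68}$, $\zeta=(160Q)^{-2}$ and $m=\lfloor\zeta/\kappa\rfloor$. Suppose that $t\kappa\le\zeta L/32$. We simulate the tosses while reading few coordinates of $g$.

For a coordinate $v$, let $R_\sigma$ be the joint law of the first $m$ tosses of each of its $Q$ coins when $g_v=\sigma$. Any two of these laws differ in only two coins. By Pinsker's inequality, their total variation distance is at most $\sqrt{m\kappa}\le\sqrt\zeta$. The pointwise minimum of all $Q$ laws thus has mass at least $1-Q\sqrt\zeta=159/160$. We can therefore write

$$R_\sigma=\tfrac{159}{160}R+\tfrac1{160}R'_\sigma$$

for distributions $R$ and $R'_\sigma$, where $R$ does not depend on $\sigma$.

The simulator marks each coordinate independently with probability $1/160$. It generates the initial tosses of an unmarked coordinate from $R$. For a marked coordinate, it reads $g_v$ and uses $R'_{g_v}$. It also reads $g_v$ whenever a coin of $v$ is tossed more than $m$ times. This happens for at most $t/(m+1)\le L/32$ coordinates.

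With probability at least $4/5$, independently of $g$, at most $L/32$ coordinates are marked. The simulator then reads at most $L/16$ coordinates. By Lemma 4, its answers are independent and uniform whether $g$ is drawn from $\Gamma$ or from $\omega+\Gamma$. Hence $\mathbf{Pr}_0[\mathcal E]-\mathbf{Pr}_b[\mathcal E]\le1/5$, contradicting (7). We conclude that $t\kappa>\zeta L/32=\Omega(\ln k)$.

Together with (8), this gives $t\kappa=\Omega(\ln(k/\delta))$ for every $k$. Therefore

$$T^*=Bt/30=\Omega\big(Bn\gamma^{-2}\ln(k/\delta)\big).$$

This is $\Omega(\frac{nU}{f\epsilon^2}\ln\frac k\delta)$ in Family I and $\Omega(\frac{n^2}{f}\ln\frac k\delta)$ in Family II. By (A), the larger of the two proves the theorem. □

**Remark.** Any element of the set returned by the variant in Theorem 1 is an $\epsilon$-hub. Also, $\ln(k/\delta)=\Theta(\ln(n/\delta))$ at $\delta=1/n$. In the range of Theorem 2, the variant is therefore optimal for the guarantee of Dong et al.

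## Conclusion

ProbeHub finds an $\epsilon$-hub with an expected $O(\frac n{f_0}(n+W/\epsilon^2)\log\frac k\delta)$ distance computations under any distance measure. In the range of Theorem 2, no algorithm that sees only distances can improve this bound by more than a constant factor.

Our results concern the top hub and count only distance computations. The constants are not optimized, and we have not measured $W$ on real data. The lower bound does not cover low dimensions or algorithms that read coordinates. Extending the matching bounds to several top hubs, and to $f_0$ below $\epsilon^{-2}\log(n/\delta)$, remains open.
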